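# A Near-Optimal Algorithm for Hybrid Federated Learning with Any Data Partition and Incomplete Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid federated learning, each client stores some features of some samples. For $\lambda$-regularized linear models with $L$-Lipschitz losses, the HyFDCA algorithm of Overman, Blum and Klabjan has dual error $O(1/t)$ after $t$ rounds. For hybrid data, this guarantee requires every client in every round. We obtain a duality gap of $L^2\Psi/(\lambda t^3)$ for every rectangular partition and every profile of participation rates, where $\Psi$ is an explicit combinatorial quantity. The overhead is polylogarithmic for equal rates and subpolynomial in general. With $K_s$ equal sample groups and participation probability $p$, the rate is $1/(K_sp^3t^3)$. We prove a matching lower bound, in high dimension, for all randomized protocols whose messages are matrix–vector products, as HyFDCA's are. Our algorithm uploads a subsample to the server. A variant without uploads keeps the privacy steps of HyFDCA and converges at rate $\tilde O(1/t^2)$.

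## 1 Introduction

Federated learning (FL) trains one model on data that are spread over many clients. A server coordinates the training, and the main cost is the number of rounds in which it must reach the clients.

The data may be divided by samples (horizontal FL), by features (vertical FL), or by both (hybrid FL). Regional banks and card processors, for example, each know different facts about overlapping sets of customers. Absent clients are especially harmful in the hybrid case, because one prediction can depend on several clients, and so can one model weight.

Overman, Blum and Klabjan (2024) introduced HyFDCA for this setting. Their main theorem bounds its dual suboptimality by $O(NL^2/(\lambda Ht))$ under complete participation. Here $N$ is the number of samples and $H$ is the number of dual coordinates that a client updates per iteration. For incomplete participation, their proofs cover only horizontal and vertical data.

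We give an algorithm, the Hybrid Federated Nested Proximal method (HyFNP), and show that its rate is essentially optimal. Suppose that client $k$ holds parts of the samples in $\mathcal I_k$ and is available at least once every $\Delta_k$ rounds. The rate is governed by

$$
\Psi=\max\Big\{\sum_k\Delta_k^3\Big(\frac{|S_k|}{N}\Big)^2:\ S_k\subseteq\mathcal I_k\text{ pairwise disjoint}\Big\}.\tag{1}
$$

The table compares errors in units of $L^2/\lambda$ on a grid with $K_s$ equal sample groups. It uses the best $H$ and omits logarithms.

| Setting | HyFDCA (dual error) | HyFNP (duality gap) and lower bound |
|---|---|---|
| Hybrid, complete participation | $K_s/t$ | $1/(K_st^3)$ |
| Horizontal, participation probability $p$ | $1/(pt)$ | $1/(K_sp^3t^3)$ |
| Vertical, cyclic with period $\Delta$ | $\Delta^5/t$ | $\Delta^3/t^3$ |
| Hybrid, participation probability $p$ | no guarantee | $1/(K_sp^3t^3)$ |

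This paper makes three contributions.

1. It proves the rate $L^2\Psi/(\lambda t^3)$, up to the stated overhead, for arbitrary partitions and unequal participation rates.
2. It proves a lower bound of order $L^2\Psi/(\lambda t^3)$ for every shape of partition and every profile of rates.
3. It proves an accelerated rate for hybrid FL with incomplete participation under HyFDCA's own privacy steps.

Section 2 reviews earlier work, Section 3 describes the algorithm and its privacy cost, and Section 4 states the results. The proofs follow the references. The work is theoretical, and we have not optimized constants or powers of logarithms.

## 2 Related Work

HyFDCA descends from CoCoA (Jaggi et al. 2014) and D3CA (Nathan and Klabjan 2017). HyFEM (Zhang et al. 2020) also treats hybrid data, but it optimizes a different objective. DSCOVR (Xiao et al. 2019) has accelerated rates for doubly partitioned data and smooth losses, with square-root dependence on the condition number.

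For Lipschitz losses, standard acceleration gives error $1/t^2$ (Nesterov 2005; Chambolle and Pock 2011). Gradient sliding (Lan 2016) and multi-timescale primal-dual methods (Zhang and Jaillet 2025) allow different terms to be evaluated at different frequencies. Our variant without uploads applies this idea to hybrid data.

Bounded rows are known to permit more than standard acceleration. Liu et al. (2023) obtain cube-root complexity for linear regression, and Karmarkar, O'Carroll and Sidford (2026) obtain an analogous result for matrix games. These two results count accesses to the whole data matrix, so they do not reflect the partition or the participation rates.

The work closest to our upper bound is that of Jin, Karmarkar, Sidford and Wang (2025). They show that samples can be reused across accurately solved proximal subproblems, which improves the trade-off between full gradients and sampled functions. With smoothing, their trade-off yields our upper bound up to logarithms when all clients have equal sizes and delays. We take the idea of reuse from them. Our additions are the allocation of smoothing over an arbitrary partition, the nested subsamples that let fast clients work while slow ones are absent, and the matching lower bound.

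Several other ingredients are borrowed:

- The corrected subsample step follows statistical preconditioning (Shamir, Srebro and Zhang 2014; Hendrikx et al. 2020).
- Its analysis uses the SVRG variance bound (Johnson and Zhang 2013) and leave-one-out stability (Bousquet and Elisseeff 2002).
- The outer loop is the accelerated proximal point method (Güler 1992).
- Reusing randomness by rounding to a shifted grid goes back to Saks and Zhou (1999).
- Our sample prices come from the analysis of greedy set cover (Chvátal 1979).

Our lower bound uses the hidden random matrix method (Braverman et al. 2020) in its Haar form (Dereziński, Epperly and Meyer 2026; see also Shamir 2026). We need a two-sided bound in dimension proportional to the number of queries. Wu and Fang (2026) prove one for linear systems with logarithmic losses. We give a martingale argument that has no such loss. Placing independent hard problems in orthogonal subspaces follows Woodworth and Srebro (2016).

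## 3 The Primal-Dual Algorithm

The primal problem over $w\in\mathbb R^M$ and its Fenchel dual over $\alpha\in\mathbb R^N$ are

$$
\min_w P(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^Nl_i(x_i^Tw),\qquad
\max_\alpha D(\alpha)=-\frac\lambda2\|w(\alpha)\|^2-\frac1N\sum_{i=1}^Nl_i^*(-\alpha_i),
$$

where $w(\alpha)=\frac1{\lambda N}\sum_i\alpha_ix_i$. Write $w^*$ for the primal solution and $P^*$ for the common optimal value. The gap $P(w)-D(\alpha)$ bounds both the primal and the dual suboptimality.

There are $K$ clients. Client $k$ stores the submatrix $X_k$ of the data on samples $\mathcal I_k$ and features $\mathcal M_k$. The set of clients holding part of sample $i$ is $\mathcal B_i$.

In a *product protocol*, the server knows the losses, the partition and the participation rates. In each round it may send a pair $(u,v)$ to each available client $k$ and receive $(X_ku,X_k^Tv)$. The pairs may differ between clients and may depend arbitrarily on earlier replies and on random coins.

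Apart from encryption, HyFDCA is such a protocol, with at most four queries per available client per iteration. Its inner products are $X_kw$, its primal contributions are $X_k^T\alpha$, and its dual step needs no other access to the data.

### 3.1 The HyFNP Algorithm

HyFNP smooths each loss by an amount that depends on the holders of that sample. It then solves the smoothed problem through nested subsamples. Slow clients upload their parts of an early subsample and are not needed at deeper levels.

**Tiers.** Divide the clients into nonempty tiers $1,\dots,J$, so that all delays in a tier exceed those in the next. Let $T_j$ be the largest delay in tier $j$. Let $B$ be the largest ratio of two delays in the same tier. A single tier is allowed.

For a budget of $t$ rounds, set

$$
\begin{gathered}
Z=20NMt^3,\quad \Lambda=\ln Z,\quad m=\lceil4(J+1)\log_2Z\rceil,\quad \Gamma=16(3m^2)^J,\\
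\rho_0=\lambda,\quad \rho_j=\lambda\Big(\frac t{\Gamma T_j}\Big)^2,\quad \theta_j=\sqrt{\rho_{j-1}/\rho_j},\quad n_j=\lceil2m/\theta_j\rceil\quad(1\le j\le J),\\
R=2NL/\lambda,\qquad \epsilon_j=RZ^{-4(j+1)}\quad(0\le j\le J).
\end{gathered}
$$

We require $t\ge2\Gamma T_1$, so that $\rho_0<\dots<\rho_J$.

**Smoothing.** Initially all samples are unpriced. Repeatedly choose a client maximizing $\Delta_k^3u_k$, where $u_k$ is its number of unpriced samples, and give each of these samples the price $\pi_i=\Delta_k^3u_k$. When all samples are priced, put

$$
a_i=\frac{\lambda t^3}{\Upsilon\pi_i},\qquad \Upsilon=162\,m^J\Gamma^2B^2(1+\ln N).\tag{2}
$$

Define

$$
\tilde l_i(z)=\min_y\Big\{l_i(y)+\frac{Na_i}2(y-z)^2\Big\},\qquad h_i(w)=\frac1N\tilde l_i(x_i^Tw).
$$

For weights $\omega\in\mathbb R_{\ge0}^N$, write

$$
F_\omega=\sum_i\omega_ih_i,\qquad \operatorname{prox}_{\omega,\rho}(b)=\arg\min_w\Big\{F_\omega(w)+\frac\rho2\|w-b\|^2\Big\}.
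$$

**Subsamples.** The server draws an $m$-ary tree of depth $J$ once, with a weight vector at every node. The root has the all-ones vector $\mathbf 1$. Let $q_{ij}=\max\{1,\rho_j/(9a_i)\}$. If a node at depth $j-1$ has weights $\omega$, each of its children has weights

$$
\omega_i'=\begin{cases}q_{ij}&\text{with probability }\omega_i/q_{ij},\\0&\text{otherwise.}\end{cases}
$$

All coins are independent. The probabilities are valid because $q_{ij}\ge1$ is nondecreasing in $j$.

> **Algorithm 1: HyFNP**
>
> 1. Compute the $a_i$ and draw the tree.
> 2. During the first $\lfloor t/2\rfloor$ rounds, each client in tier $j$ uploads its part of every sample in the support of some depth-$j$ node. It sends one row $X_k^Te_i$ per contact.
> 3. Let $w$ be the projection of Solve(root, $0$) onto the ball $\|w\|\le L/\lambda$.
> 4. Collect the inner products. Return $w$ and $\alpha_i=-\tilde l_i'(x_i^Tw)$.
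>
> If step 2 or the whole run misses its deadline, return $w=0$ and $\alpha_i=-\tilde l_i'(0)$.

> **Algorithm 2: Solve$(\nu,b)$, for a node $\nu$ with weights $\omega$**
>
> If $\nu$ is a leaf, compute $\operatorname{prox}_{\omega,\rho_J}(b)$ on the server to distance $\epsilon_J$ and return it.
>
> Otherwise let $\nu$ have depth $j-1$, and set $z_{-1}=z_0=b$. For $s=1,\dots,n_j$:
>
> 1. Set $y_s=z_{s-1}+\frac{1-\theta_j}{1+\theta_j}(z_{s-1}-z_{s-2})$ and $c_s=\theta_j^2b+(1-\theta_j^2)y_s$.
> 2. Draw a fresh uniform shift of the grid $Z^3\epsilon_j\,\mathbb Z^M$.
> 3. Let $z_s$ be the point of the shifted grid nearest to Refine$(\nu,c_s)$.
>
> Return $z_{n_j}$.

> **Algorithm 3: Refine$(\nu,c)$, for a node at depth $j-1$ with weights $\omega$**
>
> Set $w=c$. For each child $\nu'$ in turn, with weights $\omega'$:
>
> 1. Compute the correction $g=\nabla F_\omega(w)-\nabla F_{\omega'}(w)$.
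> 2. Replace $w$ by Solve$(\nu',c-g/\rho_j)$.
>
> Return $w$.

A correction in Algorithm 3 involves only samples in the support of $\omega$. Supports shrink down the tree, so tiers $1,\dots,j-1$ have already uploaded their parts of these samples. The other clients first return $X_kw$. They then return $X_k^Tv$, where $v_i=(\omega_i-\omega_i')\tilde l_i'(x_i^Tw)/N$. A correction therefore takes at most $2T_j$ rounds. At a leaf the server has all the rows it needs and can run gradient descent.

### 3.2 Privacy Considerations

The messages of HyFNP have the same lengths as those of HyFDCA, but they disclose more. The server solves problems involving up to $t/(3\Delta_k)$ rows of client $k$, together with their losses. Additive encryption alone does not support this computation. Fully homomorphic encryption (Gentry 2009) could protect it in principle, but we do not analyze such an implementation.

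The following *upload-free variant* avoids this disclosure. Let $\mathcal C_j$ be the set of samples whose slowest holder is in tier $j$. Replace (2) by

$$
a_i=\frac{\rho_j}{9|\mathcal C_j|}\qquad(i\in\mathcal C_j).
$$

Give every depth-$j$ node the indicator vector of $\mathcal C_{j+1}\cup\dots\cup\mathcal C_J$ as its weights.

No client then has anything to upload. The server adds encrypted partial inner products, and the clients decrypt the totals for their own samples and form $v$ locally. As in HyFDCA, the server sees primal vectors and products $X_k^Tv$, but neither the inner products nor $v$.

## 4 Convergence Analysis

Below, $C$ and $c$ are positive absolute constants. We make no distributional assumption on the data.

### 4.1 Hybrid Federated Setting with Complete or Delayed Client Participation

**Assumption 4.1.** Each $l_i$ is nonnegative, convex and $L$-Lipschitz, and $\|x_i\|\le1$.

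**Assumption 4.2.** The nonempty rectangles $\mathcal I_k\times\mathcal M_k$ partition the entries of the data matrix.

**Assumption 4.3.** Client $k$ is available at least once in any $\Delta_k$ consecutive rounds, where $\Delta_k$ is a known positive integer.

The first two assumptions are those of Overman, Blum and Klabjan, including the normalization in their proof. The third contains both complete and cyclic participation.

**Theorem 1.** *Under Assumptions 4.1–4.3, if $t\ge(CJ\Lambda)^{2J}\max_k\Delta_k$, then HyFNP uses at most $t$ rounds and*

$$
\mathbb E[P(w)-D(\alpha)]\le B^2(CJ\Lambda)^{5J+1}\,\frac{L^2\Psi}{\lambda t^3}.
$$

Under complete participation, $J=B=1$ and $\Psi\le\max_k|\mathcal I_k|/N$. The bound becomes

$$
O\Big(\Lambda^6\,\frac{\max_k|\mathcal I_k|}{N}\cdot\frac{L^2}{\lambda t^3}\Big).
$$

The overhead is polylogarithmic whenever the delays lie on boundedly many scales. For arbitrary delays, divide their range into $\lceil\sqrt{\Lambda/\ln\Lambda}\rceil$ geometric intervals. The overhead and the factor in the condition on $t$ are then both $\exp(O(\sqrt{\Lambda\ln\Lambda}))=(NMt)^{o(1)}$.

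A slow client is charged only for its own share of the samples. Consider a grid with $K_s$ equal sample groups, where one client has delay $\lfloor K_s^{1/3}\rfloor$ and all others have delay one. Then $\Psi\le2/K_s$. Making every client wait for the slow one would raise $\Psi$ to a constant.

**Theorem 2.** *Under the hypotheses of Theorem 1, the upload-free variant uses at most $t$ rounds and*

$$
\mathbb E[P(w)-D(\alpha)]\le B^2(CJ\Lambda)^{4J}\,\frac{L^2}{\lambda t^2}\Big(\frac1N\sum_i\max_{k\in\mathcal B_i}\Delta_k\Big)^2 .
$$

### 4.2 Hybrid Federated Setting with Random Subsets of Available Clients

**Assumption 4.4.** The schedule is independent of the data and of the algorithm's coins. In each round, given the earlier schedule, client $k$ is available with probability at least a known $p_k>0$.

Availability may be correlated arbitrarily across clients.

**Theorem 3.** *Theorems 1 and 2 hold with Assumption 4.4 in place of Assumption 4.3, taking $\Delta_k=\lceil2\Lambda/p_k\rceil$.*

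For $K_s$ equal sample groups and $p_k=p$, the gap is $\tilde O(L^2/(\lambda K_sp^3t^3))$, for any number of feature groups. Without uploads it is $\tilde O(L^2/(\lambda p^2t^2))$.

### 4.3 Lower Bound for Every Partition

**Theorem 4.** *Fix a partition satisfying Assumption 4.2. Fix a schedule, independent of the data and of the protocol's coins, in which the expected number of rounds where client $k$ is available is at most an integer $\tau_k\ge1$. Let $S_k\subseteq\mathcal I_k$ be pairwise disjoint, and let $E_k\subseteq\mathcal M_k$ be pairwise disjoint. Suppose that $|E_k|=200\tau_k$ and $|S_k|\ge8|E_k|^2$ whenever $S_k\ne\emptyset$.*

*Then there is a distribution over instances satisfying Assumption 4.1 on which every randomized product protocol has*

$$
\min\big\{\mathbb E[P(w)-P^*],\ \mathbb E[P^*-D(\alpha)]\big\}\ge c\,\frac{L^2}\lambda\sum_k\frac{(|S_k|/N)^2}{\tau_k^3}.
$$

The size conditions do not restrict the shape of the partition. Given any partition, replace each sample index and each feature index by $8K(200t)^2$ copies with the same holders. This changes $\Lambda$ by at most a constant factor. It leaves $\Psi$ unchanged, because the objective in (1) is convex in the fractions of copies assigned to each holder, so some maximizer keeps the copies of each sample together.

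For the enlarged partition, such a maximizer meets the size conditions for all $\tau_k\le t$, and the sets $E_k$ can be chosen greedily. If client $k$ is available with period $\Delta_k\le t$, take $\tau_k=\lceil t/\Delta_k\rceil$. Theorem 4 gives

$$
\text{error}=\Omega\Big(\frac{L^2\Psi}{\lambda t^3}\Big).
$$

The same holds for participation probabilities $p_k\ge1/t$, with $1/p_k$ in place of $\Delta_k$ in (1). Thus HyFNP is optimal up to its overhead.

The lower bound does not cover small dimensions. Nor does it cover clients that send nonlinear functions of their blocks, such as exact solutions of local problems.

## References

- Alon, N.; Babai, L.; and Itai, A. 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.
- Bousquet, O.; and Elisseeff, A. 2002. Stability and generalization. *JMLR* 2.
- Braverman, M.; Hazan, E.; Simchowitz, M.; and Woodworth, B. 2020. The gradient complexity of linear regression. *COLT*.
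- Chambolle, A.; and Pock, T. 2011. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.* 40.
- Chvátal, V. 1979. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4.
- Dereziński, M.; Epperly, E. N.; and Meyer, R. A. 2026. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Diaconis, P.; and Evans, S. N. 2001. Linear functionals of eigenvalues of random matrices. *Trans. AMS* 353.
- Gentry, C. 2009. Fully homomorphic encryption using ideal lattices. *STOC*.
- Güler, O. 1992. New proximal point algorithms for convex minimization. *SIAM J. Optim.* 2.
- Hendrikx, H.; Xiao, L.; Bubeck, S.; Bach, F.; and Massoulié, L. 2020. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*.
- Jaggi, M.; et al. 2014. Communication-efficient distributed dual coordinate ascent. *NeurIPS*.
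- Jin, Y.; Karmarkar, I.; Sidford, A.; and Wang, J. 2025. Reusing samples in variance reduction. Preprint.
- Johnson, R.; and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Karmarkar, I.; O'Carroll, L.; and Sidford, A. 2026. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- Lan, G. 2016. Gradient sliding for composite optimization. *Math. Program.* 159.
- Liu, Y.; Zhao, H.; Xu, Y.; Yue, P.; and Fang, C. 2023. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
- Nathan, A.; and Klabjan, D. 2017. Optimization for large-scale machine learning with distributed features and observations. *MLDM*.
- Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Math. Program.* 103.
- Overman, T.; Blum, G.; and Klabjan, D. 2024. A primal-dual algorithm for hybrid federated learning. *AAAI*. arXiv:2210.08106.
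- Saks, M.; and Zhou, S. 1999. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS* 58.
- Shamir, O. 2026. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
- Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Woodworth, B.; and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Wu, W.; and Fang, C. 2026. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
- Xiao, L.; Yu, A. W.; Lin, Q.; and Chen, W. 2019. DSCOVR: Randomized primal-dual block coordinate algorithms for asynchronous distributed optimization. *JMLR* 20.
- Zhang, J.; and Jaillet, P. 2025. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387.
- Zhang, X.; Yin, W.; Hong, M.; and Chen, T. 2020. Hybrid federated learning: Algorithms and implementation. *NeurIPS-SpicyFL*.

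## 5 Convergence Proofs

Each $h_i$ is convex, $a_i$-smooth and $(L/N)$-Lipschitz. We repeatedly use the following standard fact about a nonnegative $a$-smooth function $g$:

$$
\|\nabla g\|^2\le2ag,\qquad\text{so }\sqrt g\text{ is }\sqrt{a/2}\text{-Lipschitz}.\tag{3}
$$

Put

$$
\tilde P=F_{\mathbf 1}+\frac\lambda2\|\cdot\|^2,\qquad \chi=\frac\lambda{N^2}\sum_i\frac1{a_i},\qquad \kappa=2Nt^3.
$$

Lemmas 5.1 and 5.3–5.5 apply to both variants of the algorithm.

**Lemma 5.1.** *If $\alpha_i=-\tilde l_i'(x_i^Tw)$ for all $i$, then*

$$
P(w)-D(\alpha)\le\frac{L^2\chi}{2\lambda}+\frac{\|\nabla\tilde P(w)\|^2}{2\lambda}.
$$

*In particular, every possible output has gap at most $(\chi/2+2)L^2/\lambda$.*

*Proof.* For all $w$ and $\alpha$, expanding the definitions gives

$$
P(w)-D(\alpha)=\frac1N\sum_i\big[l_i(x_i^Tw)+l_i^*(-\alpha_i)+\alpha_ix_i^Tw\big]+\frac\lambda2\|w-w(\alpha)\|^2.\tag{4}
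$$

The Moreau envelope satisfies $l_i\le\tilde l_i+L^2/(2Na_i)$ and $l_i^*\le\tilde l_i^*$. By the Fenchel equality for $\tilde l_i$, the $i$th bracket is at most $L^2/(2Na_i)$. Moreover, $\lambda(w-w(\alpha))=\nabla\tilde P(w)$. For the last claim, $\|w\|\le L/\lambda$ implies $\|\nabla\tilde P(w)\|\le2L$. ∎

**Lemma 5.2.** *The prices satisfy $N\le\sum_i\pi_i\le N^2\Psi$. For every client $k$,*

$$
\sum_{i\in\mathcal I_k}\frac1{\pi_i}\le\frac{1+\ln N}{\Delta_k^3}.
$$

*Proof.* Every price is at least one. Each client is chosen at most once, and the sets $S_k$ that the clients price are disjoint. Hence $\sum_i\pi_i=\sum_k\Delta_k^3|S_k|^2\le N^2\Psi$.

Order $\mathcal I_k$ by time of pricing. When its $r$th sample from the end was priced, client $k$ had at least $r$ unpriced samples. By the greedy rule, that price is at least $\Delta_k^3r$. Summing the reciprocals proves the second claim. ∎

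**Lemma 5.3.** *Fix the weights $\omega$ of a node at depth $j-1$ and two points $c,w$. Let $\rho=\rho_j$, let $\Phi=F_\omega+\frac\rho2\|\cdot-c\|^2$, and put $\mathcal E=\Phi-\min\Phi$. For a child with weights $\omega'$, define*

$$
w^+=\operatorname{prox}_{\omega',\rho}\big(c-(\nabla F_\omega(w)-\nabla F_{\omega'}(w))/\rho\big).
$$

*Then $\mathbb E\,\mathcal E(w^+)\le\mathcal E(w)/4$.*

*Proof.* Let $\bar w$ minimize $\Phi$, and define

$$
g_i(v)=h_i(v)-h_i(\bar w)-\langle\nabla h_i(\bar w),v-\bar w\rangle\ge0.
$$

Then $\mathcal E(v)=\sum_i\omega_ig_i(v)+\frac\rho2\|v-\bar w\|^2$. Let $\mathcal E'$ be the same expression with $\omega'$ in place of $\omega$.

The point $w^+$ minimizes

$$
\Phi'(v)=\sum_i\omega_i'\big(h_i(v)-\langle\nabla h_i(w),v\rangle\big)+\langle\nabla F_\omega(w),v\rangle+\frac\rho2\|v-c\|^2 .
$$

Set $\xi=\nabla\Phi'(\bar w)=\sum_i(\omega_i-\omega_i')\nabla g_i(w)$. We have $\Phi'(v)-\Phi'(\bar w)=\mathcal E'(v)+\langle\xi,v-\bar w\rangle$. Strong convexity at the minimizer $w^+$ gives

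$$
\mathcal E'(w^+)\le-\langle\xi,w^+-\bar w\rangle-\frac\rho2\|w^+-\bar w\|^2\le\frac{\|\xi\|^2}{2\rho}.\tag{5}
$$

*Upload-free variant.* The function $g=\sum_{i\in\mathcal C_j}g_i$ is $(\rho/9)$-smooth, and $\xi=\nabla g(w)$. By (3) and (5), $\mathcal E'(w^+)\le\mathcal E(w)/9$. Also $g(v)\le\frac\rho{18}\|v-\bar w\|^2$, so $\mathcal E=\mathcal E'+g\le\frac{10}9\mathcal E'$. The claim follows.

*Sampled variant.* Consider only indices with $\omega_i>0$, and write $q_i=q_{ij}$. If $q_i=1$, then $\omega_i'=\omega_i$ surely. Otherwise $q_ia_i=\rho/9$ and $\operatorname{Var}\omega_i'\le\omega_iq_i$. In both cases $\mathbb E\omega_i'=\omega_i$. By independence and (3),

$$
\mathbb E\|\xi\|^2\le\frac{2\rho}9\sum_i\omega_ig_i(w),\qquad\text{so}\qquad \mathbb E\,\mathcal E'(w^+)\le\frac19\mathcal E(w).\tag{6}
$$

It remains to pass from $\mathcal E'$ to $\mathcal E$. Let $u_i$ and $v_i$ be the values of $w^+$ when $\omega_i'$ is replaced by $q_i$ and by $0$, respectively. Both are independent of $\omega_i'$, and $w^+$ equals one of them.

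Suppose $q_i>1$. The objective defining $v_i$ has gradient $-q_i(\nabla g_i(u_i)-\nabla g_i(w))$ at $u_i$. Therefore

$$
\rho\|u_i-v_i\|\le q_i\sqrt{2a_i}\Big(\sqrt{g_i(u_i)}+\sqrt{g_i(w)}\Big).
$$

Using (3) again gives

$$
\sqrt{g_i(w^+)}\le\tfrac{10}9\sqrt{g_i(u_i)}+\tfrac19\sqrt{g_i(w)}.
$$

This also holds when $q_i=1$, since then $w^+=u_i$. The inequality $(a+b)^2\le\frac43a^2+4b^2$ now yields $g_i(w^+)\le\frac53g_i(u_i)+\frac1{20}g_i(w)$.

By independence, $\omega_i\mathbb Eg_i(u_i)=\mathbb E[\omega_i'g_i(u_i)]=\mathbb E[\omega_i'g_i(w^+)]$. Summing and applying (6),

$$
\mathbb E\,\mathcal E(w^+)\le\tfrac53\mathbb E\,\mathcal E'(w^+)+\tfrac1{20}\mathcal E(w)\le\big(\tfrac5{27}+\tfrac1{20}\big)\mathcal E(w)\le\tfrac14\mathcal E(w).\qquad∎
$$

**Lemma 5.4.** *Suppose that $z_{-1}=z_0=b$, that $c_s$ is formed as in Algorithm 2, and that $\|z_s-\operatorname{prox}_{\omega,\rho_j}(c_s)\|\le\eta$ for all $s\ge1$. With $\theta=\theta_j$ and $z^*=\operatorname{prox}_{\omega,\rho_{j-1}}(b)$,*

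$$
\|z_n-z^*\|\le\frac{\sqrt2}\theta\Big(e^{-\theta n/2}\|b-z^*\|+\frac{2\eta}\theta\Big).
$$

*Proof.* Translate so that $z^*=0$. Let $\Phi=F_\omega+\frac{\rho_{j-1}}2\|\cdot-b\|^2$ and $\ell=\rho_j-\rho_{j-1}$. The normalized Moreau envelope

$$
f(y)=\frac1\ell\Big(\min_v\big\{\Phi(v)+\tfrac\ell2\|v-y\|^2\big\}-\Phi(0)\Big)
$$

is $1$-smooth and $\theta^2$-strongly convex, with minimum $f(0)=0$. Completing the square shows that $y_s-\nabla f(y_s)=\operatorname{prox}_{\omega,\rho_j}(c_s)$.

Put $v_s=z_{s-1}+(z_s-z_{s-1})/\theta$ and $V_s=f(z_s)+\frac{\theta^2}2\|v_s\|^2$. Consider an exact step from an arbitrary state $(z,v)$. Then $y=(z+\theta v)/(1+\theta)$. With $g=\nabla f(y)$ and $\bar v=(1-\theta)v+\theta y$, the new state is $z^+=y-g$ and $v^+=\bar v-g/\theta$. Smoothness and strong convexity give

$$
f(z^+)\le f(y)-\tfrac12\|g\|^2\le(1-\theta)f(z)+\theta\langle g,\bar v\rangle-\tfrac{\theta^3}2\|y\|^2-\tfrac12\|g\|^2.
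$$

Add $\frac{\theta^2}2\|v^+\|^2$ and use $\|\bar v\|^2\le(1-\theta)\|v\|^2+\theta\|y\|^2$. The result is $V^+\le(1-\theta)V$.

As a function of $z^+$, the potential is nonnegative and $2$-smooth. By (3), an inexact step therefore satisfies $\sqrt{V_s}\le(1-\theta/2)\sqrt{V_{s-1}}+\eta$. Unroll this recurrence, using $V_0\le\|b\|^2$ and $V_n\ge\frac{\theta^2}2\|z_n\|^2$. ∎

The same children are used in every outer step, so Lemma 5.3 cannot be applied directly along the actual iterates. The next lemma handles this dependence by a coupling. It concerns the recursion run without deadlines.

**Lemma 5.5.** *Assume $\chi\le1$. Define $\delta_J=0$ and $\delta_{j-1}=n_j(m\delta_j+Z^{-2})$. Fix a node $\nu$ at depth $j$, its weights $\omega$, and a point $b$. Then*

$$
\Pr\big[\|\mathrm{Solve}(\nu,b)-\operatorname{prox}_{\omega,\rho_j}(b)\|>\epsilon_j\big]\le\delta_j,
$$

*where the probability is over the descendants of $\nu$ and the shifts.*

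*Proof.* In both variants, weights at depth $j$ satisfy $\omega_i\le\max\{1,\rho_j/(9a_i)\}$, and $a_i\le\lambda t^3$. Hence, for every $\rho\ge\rho_j$ and every $b$, the function $F_\omega+\frac\rho2\|\cdot-b\|^2$ is $\kappa\rho$-smooth, and

$$
\|b-\operatorname{prox}_{\omega,\rho}(b)\|\le\frac L{N\rho}\sum_i\omega_i\le\frac L\lambda\Big(1+\frac{N\chi}9\Big)\le R.\tag{7}
$$

Also $2^{-m}R\le\epsilon_j$ for every $j$.

The claim holds at the leaves. Assume it at depth $j$, and let $\nu$ have depth $j-1$.

*Step 1: one call of Refine with a fixed center $c$.* Use $\mathcal E$ and $\bar w$ from Lemma 5.3. Let $w^r$ be the iterate after $r$ children. Let $A_r$ be the event that these $r$ calls of Solve all have error at most $\epsilon_j$.

Both $w^{r-1}$ and $A_{r-1}$ depend only on the subtrees and shifts of earlier children. Lemma 5.3 therefore applies to the weights of child $r$. After conditioning on those weights too, the input to that child is fixed, and the induction hypothesis applies to its descendants. In particular, $\Pr[A_m^c]\le m\delta_j$.

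Let $e_r=\mathbb E[\mathbf 1_{A_r}\sqrt{\mathcal E(w^r)}]$. By Lemma 5.3, Jensen's inequality, (3) and (7),

$$
e_r\le\tfrac12e_{r-1}+\sqrt{\kappa\rho_j/2}\;\epsilon_j,\qquad e_0\le\sqrt{\kappa\rho_j/2}\;R.
$$

Strong convexity then gives $\mathbb E[\mathbf 1_{A_m}\|w^m-\bar w\|]\le3\sqrt\kappa\,\epsilon_j$.

A uniformly shifted grid of mesh $h$ rounds two points $u,u'$ differently with probability at most $\|u-u'\|_1/h$. Thus $w^m$ and $\bar w$ are rounded differently with probability at most

$$
m\delta_j+3\sqrt{M\kappa}\,Z^{-3}\le m\delta_j+Z^{-2}.\tag{8}
$$

*Step 2: coupling.* Define a reference sequence $(\bar z_s,\bar c_s)$ by running Algorithm 2 with the same outer shifts, but with the exact map $\operatorname{prox}_{\omega,\rho_j}$ in place of Refine.

The center $\bar c_s$ depends only on $\omega$, $b$ and the first $s-1$ outer shifts. It is therefore independent of the descendants of $\nu$, the shifts inside the $s$th call of Refine, and the $s$th outer shift. By (8), that call, evaluated at $\bar c_s$ and rounded, differs from $\bar z_s$ with probability at most $m\delta_j+Z^{-2}$.

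By a union bound, none of these $n_j$ events occurs with probability at least $1-\delta_{j-1}$. In that case, induction on $s$ shows that the actual and reference sequences coincide.

*Step 3: accuracy.* The reference sequence satisfies Lemma 5.4 with $\eta=\sqrt MZ^3\epsilon_j$. Since $1/\theta_j\le t$ and $\theta_jn_j\ge2m$, its final error is at most

$$
\sqrt2\,t\big(e^{-m}R+2t\sqrt MZ^3\epsilon_j\big)\le Z^4\epsilon_j=\epsilon_{j-1}.\qquad∎
$$

### 5.1 Proof of Theorem 1

Since $m=O(J\Lambda)$, the hypothesis on $t$ implies $t\ge2\Gamma T_1$ for a suitable $C$.

*Rounds.* The number of corrections computed at nodes of depth $j-1$ is

$$
Q_j=\prod_{r\le j}mn_r\le(3m^2)^j\sqrt{\rho_j/\lambda}=\frac{(3m^2)^jt}{\Gamma T_j}.
$$

Step 3 of Algorithm 1 thus takes at most $\sum_j2T_jQ_j\le t/4$ rounds. Step 4 takes at most $2T_1\le t/4$ rounds. Unrolling the recurrence in Lemma 5.5 also gives $\delta_0\le Z^{-2}\sum_jQ_j\le tZ^{-2}$.

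*Uploads.* Let client $k$ be in tier $j$, and let $U_k$ be the number of rows it must send. Sample $i$ belongs to the support of a given depth-$j$ node with probability $1/q_{ij}\le9a_i/\rho_j$. By Lemma 5.2, (2) and $T_j\le B\Delta_k$,

$$
\mathbb EU_k\le\frac{9m^J}{\rho_j}\sum_{i\in\mathcal I_k}a_i\le\frac{9m^J\Gamma^2B^2(1+\ln N)\,t}{\Upsilon\Delta_k}=\frac t{18\Delta_k}.
$$

The variable $U_k$ is a sum of independent indicators, one for each sample. The Chernoff bound gives $\Pr[U_k\ge u]\le2^{-u}$ for $u\ge6\mathbb EU_k$. Take $u=t/(3\Delta_k)\ge m$. The client has at least $\lfloor t/(2\Delta_k)\rfloor\ge u$ contacts during step 2. Hence all uploads finish except with probability at most $K2^{-m}$.

*Gap.* Suppose $\chi\le1$. The minimizer of $\tilde P$ is $\operatorname{prox}_{\mathbf 1,\lambda}(0)$. It has norm at most $L/\lambda$, so the projection does not increase the error. By Lemma 5.5 and a union bound, except with probability at most $tZ^{-2}+K2^{-m}$,

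$$
\|\nabla\tilde P(w)\|\le\kappa\lambda\epsilon_0\le LZ^{-2}.
$$

On the exceptional event the gradient has norm at most $2L$. Lemma 5.1 and $K\le NM$ give

$$
\mathbb E[P(w)-D(\alpha)]\le\frac{L^2}\lambda\big(3\chi+Z^{-1}\big).\tag{9}
$$

If $\chi>1$, then (9) follows directly from the last claim of Lemma 5.1.

By Lemma 5.2, $\chi\le\Upsilon\Psi/t^3$ and $\Psi\ge1/N$, so $Z^{-1}\le\Psi/t^3$. Finally, $3\Upsilon+1\le B^2(CJ\Lambda)^{5J+1}$. ∎

### 5.2 Proof of Theorem 2

A correction at depth $j-1$ involves only $\mathcal C_j$, whose holders are in tiers $j,\dots,J$. The round count and (9) therefore remain valid. Now

$$
\chi=\frac{9\Gamma^2}{t^2}\sum_j\Big(\frac{|\mathcal C_j|T_j}N\Big)^2\le\frac{9\Gamma^2B^2}{t^2}\Big(\frac1N\sum_i\max_{k\in\mathcal B_i}\Delta_k\Big)^2.
$$

Substitute this into (9) and use $Z^{-1}\le t^{-2}$. ∎

### 5.3 Proof of Theorem 3

Client $k$ misses a given window of $\Delta_k$ rounds with probability at most $e^{-p_k\Delta_k}\le Z^{-2}$. Assumption 4.3 therefore holds during the first $t$ rounds except with probability at most $KtZ^{-2}\le1/(20Z)$.

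The schedule is independent of the algorithm's coins, so (9) holds conditionally on each good schedule. On the other schedules, use the last claim of Lemma 5.1. The expected gap is at most $(3\chi+2Z^{-1})L^2/\lambda$, and both conclusions follow as before. ∎

### 5.4 Proof of Theorem 4

We first show that one random linear system is hard to solve. In the next lemma, a star denotes the conjugate transpose.

**Lemma 5.6.** *Let $s\ge1$ be an integer, $d=20s$ and $\zeta=\sqrt{1-1/d}$. Let $W$ be a Haar unitary $d\times d$ matrix, and put $z=(I-\zeta W)^{-1}e_1$. If $\hat z$ is computed from at most $s$ adaptive products with $W$ or $W^*$, then*

$$
\mathbb E\big[\|\hat z-z\|^2\,\mathbf 1\{\|z\|\le9\sqrt d\}\big]\ge d/4.
$$

*Proof.* Fix the algorithm's coins. We may assume that it makes exactly $s$ queries. We may also assume that each query is a unit vector orthogonal to the subspace on which the queried map is already known.

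After $r$ queries, the algorithm knows orthonormal vectors $u_1,\dots,u_r$ and their images $y_l=Wu_l$. Let $\mathcal F_r$ denote this information, and set

$$
W_r=\sum_{l\le r}y_lu_l^*,\qquad \Pi_r=I-W_r^*W_r,\qquad \Pi_r'=I-W_rW_r^*.
$$

Given $\mathcal F_r$, the map $W-W_r$ is a uniformly random isometry from the range of $\Pi_r$ onto that of $\Pi_r'$. This follows by induction from Haar invariance. Under a uniform isometry or its inverse, the image of a unit vector is uniform, and given that image, the map between the orthogonal complements is uniform.

*Step 1: conditional means.* Put $G=(I-\zeta W)^{-1}$ and $G_r=(I-\zeta W_r)^{-1}$. For complex $|\beta|\le1$, the matrix $W_r+\beta(W-W_r)$ is a contraction. For $|\beta|=1$, it has the same conditional law as $W$. Its resolvent is analytic in $\beta$ near the closed unit disc, so averaging over the circle gives

$$
\mathbb E[G\mid\mathcal F_r]=G_r.
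$$

Thus $z_r=G_re_1$ equals $\mathbb E[z\mid\mathcal F_r]$. Likewise, $H_r=G_r+G_r^*-I$ is the conditional mean of $H=G+G^*-I$.

Using $\zeta W_rG_r=\zeta G_rW_r=G_r-I$, we obtain

$$
H_r=G_r^*(I-\zeta^2W_r^*W_r)G_r=G_r(I-\zeta^2W_rW_r^*)G_r^*,\qquad H=G^*G/d.
$$

It follows that

$$
\|\Pi_rz_r\|^2\le(H_r)_{11},\qquad \|G_r\Pi_r'\|_F^2\le\operatorname{tr}H_r,\qquad \|z\|^2=dH_{11}.\tag{10}
$$

*Step 2: moments.* Since $\mathbb EH=H_0=I$, we have $\mathbb E\|z\|^2=d$. For $j\ge1$, it is known that $\mathbb E|\operatorname{tr}W^j|^2=\min\{j,d\}$ (Diaconis and Evans 2001). Conjugation invariance and the fourth moments of a uniform complex unit vector give

$$
\mathbb E|(W^j)_{11}|^2=\frac{\mathbb E|\operatorname{tr}W^j|^2+d}{d(d+1)}\le\frac2{d+1}.
$$

Now $H_{11}=\sum_{j\in\mathbb Z}\zeta^{|j|}(W^j)_{11}$, and the terms are orthogonal by phase invariance. Since $\sum_{j\ge1}\zeta^{2j}=d-1$, we get $\mathbb EH_{11}^2\le5$.

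All diagonal entries of $H$ have the same law, so $\mathbb E(\operatorname{tr}H)^2\le5d^2$. Conditional Jensen and Cauchy–Schwarz yield

$$
\mathbb E[(H_r)_{11}\operatorname{tr}H_r]\le5d,\qquad \mathbb E\|z\|^4\le5d^2.\tag{11}
$$

*Step 3: one query.* Let $g$ be uniform on the unit sphere of $\mathbb C^n$, with $n\ge3$. For $\|a\|<1$ and any matrix $T$,

$$
\mathbb E\frac{\|Tg\|^2}{|1-a^*g|^2}\le\frac{\|T\|_F^2}{n-2}.\tag{12}
$$

To see this, rotate $a$ onto the first axis. Averaging over the global phase of $g$ replaces $|1-a^*g|^{-2}$ by $(1-|a^*g|^2)^{-1}\le(1-|g_1|^2)^{-1}$. Since $|g_1|^2$ has law $\mathrm{Beta}(1,n-1)$, the matrix $\mathbb E[gg^*/(1-|g_1|^2)]$ is diagonal with entries $\frac1{n-2},\frac1{n-1},\dots,\frac1{n-1}$. This proves (12).

Write $W_{r+1}=W_r+yu^*$. The Sherman–Morrison formula gives

$$
z_{r+1}-z_r=\frac{\zeta\,(u^*z_r)\,G_ry}{1-\zeta u^*G_ry}.
$$

For any unit vectors $u,y$ in the ranges of $\Pi_r,\Pi_r'$, the matrix $I-\zeta(W_r+\beta yu^*)$ is invertible for all $|\beta|\le1$. Hence $|\zeta u^*G_ry|<1$.

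In a query to $W$, the vector $u$ is fixed by $\mathcal F_r$ and $y$ is uniform in a subspace of dimension $d-r$. In a query to $W^*$, the roles are reversed. In either case, (12) gives

$$
\mathbb E\big[\|z_{r+1}-z_r\|^2\mid\mathcal F_r\big]\le\frac{\|\Pi_rz_r\|^2\,\|G_r\Pi_r'\|_F^2}{d-r-2}.
$$

*Step 4: conclusion.* Martingale increments are orthogonal. By (10) and (11),

$$
\mathbb E\|z_s\|^2\le1+\frac{5ds}{d-s-1}\le\frac d2.
$$

Therefore $\mathbb E\|\hat z-z\|^2\ge\mathbb E\|z\|^2-\mathbb E\|z_s\|^2\ge d/2$ for every estimator.

Projecting $\hat z$ onto the ball of radius $9\sqrt d$ can only decrease the quantity in the lemma, so assume that it lies there. When $\|z\|>9\sqrt d$, we then have $\|\hat z-z\|^2\le4\|z\|^4/(81d)$. By (11), this event contributes at most $20d/81<d/4$ to the expectation. ∎

**The hard instance.** For each $k$ with $S_k\ne\emptyset$, take an independent copy of Lemma 5.6 with $s=5\tau_k$ and $d=100\tau_k$. Identify $\mathbb C^d$ with $\mathbb R^{E_k}=\mathbb R^n$, where $n=2d$, so that the first basis vectors agree. Let $A$ be the real matrix of $(I-\zeta W)/2$. Then

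$$
\|A\|\le1,\qquad \sigma_{\min}(A)\ge\frac{1-\zeta}2\ge\frac1{4d},\qquad Az=\frac{e_1}2.
$$

There is a list of at most $8n^2$ vectors $\sigma\in\{\pm1\}^n$ whose uniform distribution has unbiased, four-wise independent coordinates (Alon, Babai and Itai 1986). For this distribution, $\mathbb E(\sigma^Tv)^2=\|v\|^2$ and $\mathbb E(\sigma^Tv)^4\le3\|v\|^4$. Hölder's inequality gives $\mathbb E|\sigma^Tv|\ge\|v\|/\sqrt3$.

Assign to the samples in $S_k$ as many complete copies of the list as fit. They occupy at least half of $S_k$. Put

$$
\phi=\frac{|S_k|}N,\qquad \gamma=\frac{\phi L}{180\lambda d^2}.
$$

A sample assigned $\sigma$ receives the following row, supported on $E_k$, and loss:

$$
x_i=\frac{A^T\sigma}{\sqrt n},\qquad l_i(y)=L\Big|y-\frac{\gamma\sigma_1}{2\sqrt n}\Big|.
$$

All unassigned samples have zero rows and zero losses. Assumption 4.1 holds, and the losses do not depend on the Haar matrices. Every entry that depends on this copy of $W$ belongs to client $k$.

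**The optimum.** The objective separates over the sets $E_k$. On the block $w_k\in\mathbb R^{E_k}$, the loss term vanishes at $\gamma z$ and is everywhere at least

$$
\frac\phi2\cdot\frac L{\sqrt{3n}}\|A(w_k-\gamma z)\|\ge\frac{\phi L}{20d^{3/2}}\|w_k-\gamma z\|.
$$

If $\|z\|\le9\sqrt d$, the gradient of the regularizer at $\gamma z$ has norm $\lambda\gamma\|z\|\le\phi L/(20d^{3/2})$. Hence $w_k^*=\gamma z$ on this event.

**The error.** Strong convexity, and identity (4) applied to $(w^*,\alpha)$, give

$$
P(w)-P^*\ge\frac\lambda2\|w-w^*\|^2,\qquad P^*-D(\alpha)\ge\frac\lambda2\|w(\alpha)-w^*\|^2.
$$

Let $\hat w$ denote either $w$ or $w(\alpha)$.

By Markov's inequality, client $k$ is available at most $2\tau_k$ times with probability at least $1/2$. Condition on such a schedule, on the protocol's coins, and on the other Haar matrices. Each contact with client $k$ can be simulated by two products with $W$ or $W^*$. Forming the $k$th block of $w(\alpha)$ takes one more. Thus $\hat w_k/\gamma$ is computed from at most $4\tau_k+1\le s$ products, and Lemma 5.6 gives

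$$
\frac\lambda2\,\mathbb E\|\hat w_k-w_k^*\|^2\ge\frac{\lambda\gamma^2d}{16}=\frac{L^2\phi^2}{16\cdot180^2\,\lambda\,(100\tau_k)^3}.
$$

Summing over the disjoint blocks proves both bounds. ∎
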